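# Stabilization of the Belgian Chocolate Plant via Controllers With Few Zeros

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many zeros a stable, minimum phase controller must have in order to stabilize the "Belgian chocolate" plant $(s^2-1)/(s^2-2\delta s+1)$, $0<\delta<1$, when it may have any number of poles. We prove that, whenever stabilization is possible, the least number of zeros is even. We characterize the threshold for each number of zeros as a supremum over an explicit family of slit domains. For controllers with no zeros the threshold has a closed form: it is the root $0.96179\ldots$ of $K(\delta)=2E(\delta)+2\sqrt{1-\delta^2}$, where $K$ and $E$ are the complete elliptic integrals. We also determine the threshold for controllers with no zeros at every order $n\ge4$. In particular, for these controllers an odd order $n\ge5$ achieves nothing that order $n-1$ does not.**

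***Index Terms*—Elliptic integrals, fixed-order controller design, harmonic measure, polynomials, stability.**

## I. INTRODUCTION

The complexity of a controller is usually measured by its number of poles. Yet poles and zeros do different work. A stable pole supplies only phase lag, so in a stable, minimum phase controller all the phase lead comes from the zeros. It is therefore natural to ask how far poles can substitute for zeros. We answer this question for a well-known benchmark.

Call a nonzero real polynomial *stable* if all its roots lie in the open left half-plane. For $0<\delta<1$, let
$$a(s)=s^2-2\delta s+1,\qquad b(s)=s^2-1.$$
A *controller* is a pair of stable polynomials $x,y$ with $\deg y\le\deg x$. It has *order* $\deg x$ and has $\deg y$ *zeros*. It is *stabilizing* if $p=ax+by$ is stable and of degree $\deg x+2$. The degree condition says that the loop is well posed, and is automatic when $\deg y<\deg x$.

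Blondel [3] asked for which $\delta$ a stabilizing controller exists. The answer is now known to be $\delta<\delta^*\approx0.98724$, by work of Liu (described in [7]) and of Ji, Wang, and Yu [7]. Building on identities of Charles and Boston [5], Wang and Dong [8] found the threshold $\delta_n^*$ for each order $n$. These results let the numerator degree grow with the order. Our questions concern the numerator alone.

*Problem 1.1:* For $\delta<\delta^*$, find the least number $m(\delta)$ of zeros of a stabilizing controller of unrestricted order.

*Problem 1.2:* Find the range of $\delta$ for which no zeros are needed.

These questions are suggested by the experiments of Burke, Henrion, Lewis, and Overton [4], whose optimizer repeatedly reduced $y$ to a scalar. With scalar $y$, each order up to four enlarged the range of $\delta$, reaching $\cos(\pi/10)=0.951\ldots$. At order five progress stopped, and they reached $0.96$ only by using two zeros. Ji, Wang, and Yu [7] showed that a continued-fraction bound for scalar $y$ is sharp precisely for orders one through four, and that a nonconstant numerator helps at order six. To our knowledge, the exact thresholds for scalar $y$ at general order, and the limit for any fixed number of zeros, have not been determined.

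We solve Problem 1.1 by constructing numbers $\Delta_0\le\Delta_1\le\cdots$ such that a stabilizing controller with at most $m$ zeros exists if and only if $\delta<\Delta_{\lfloor m/2\rfloor}$. Thus **$m(\delta)$ is always even**. The least order behaves differently, since it can be 1, 3, 5, or 7 [8]. Using an asymptotic formula from [8], we also show that the least number of zeros and the least order are asymptotically equal as $\delta\uparrow\delta^*$.

We solve Problem 1.2 by showing that $\Delta_0=0.96179\ldots$ is the unique root of
$$K(\delta)=2E(\delta)+2\sqrt{1-\delta^2},\tag{1.3}$$
where $K$ and $E$ have modulus $\delta$. We also find the threshold for scalar $y$ at every order $n\ge4$. It is exactly $\cos(\pi/10)$ at order five, so the plateau seen in [4] belongs to the problem and not to the algorithm.

We rely on several earlier ideas. The balanced slit is due to Liu and to [7], and its version for finite trees to [8]. Lemma 3.2 adapts hyperbolic length arguments from [2], [7], and [8], and Lemma 3.5 adapts the harmonic primitive argument of [7]. The main new step is a count of the real-axis crossings of the Nyquist curve. It assigns to *any* stabilizing controller near the threshold a tree whose shape is limited by the number of zeros. We also need a new perturbation of the limiting controllers, because the one in [5] and [8] raises $\deg y$ to $\deg x$.

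Section II constructs the controllers. Section III proves their optimality and derives (1.3). Section IV contains concluding remarks.

## II. CONSTRUCTIVE ANALYSIS

Write $\delta=\cos\theta$ with $0<\theta<\pi/2$, and put $\lambda=e^{i\theta}$ and $\mu=\lambda^2$. Let $\mathbf D$, $\mathbf H$, and $\mathbf Q$ denote the open unit disk, upper half-plane, and first quadrant. To a controller we associate
$$f=\frac{p}{by},\qquad\text{so that}\qquad f-1=\frac{ax}{by}.\tag{2.1}$$

We use two elementary facts. First, a stabilizing controller remains stabilizing under small changes of $\delta$. Second, its order can be raised without changing $y$. Indeed, $p(1)=a(1)x(1)$, so the leading coefficients of $p$ and $x$ have the same sign. Replacing $x$ by $(1+\epsilon s)x$, with $\epsilon>0$ small, therefore gives $p$ one new root far out on the negative axis.

We next recall standard properties of the elliptic modular function $\Lambda$ [1]. For $\zeta\in\mathbf H$, put $z=e^{\pi i\zeta}$ and
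$$M(z)=\frac1{1-\Lambda(\zeta)}=1+16z+\cdots.$$
The function $M$ is holomorphic and zero-free on $\mathbf D$, and is a covering map from $\mathbf D\setminus\{0\}$ onto $\mathbf C\setminus\{0,1\}$. As a function of $\zeta$ it is the universal covering, with group $\Gamma(2)$.

The open triangles of the Farey tessellation project to *tiles* in $\mathbf D$. The function $M$ maps each tile conformally onto the upper or lower half-plane, sending its vertices to $0,1,\infty$. Two tiles are *adjacent* if they share a side. The adjacency graph has no cycles.

The tiles with a vertex at $z=1$ form the *fan* $\{A_k:k\in\mathbf Z\}$. For $k\ge1$, the tile $A_k$ has $\zeta$-vertices $0$, $1/k$, and $1/(k-1)$, and $A_{1-k}$ is its mirror image in the real $z$-axis. Let $e_k$ be the common side of $A_k$ and $A_{k+1}$ that ends at $z=1$. Thus $e_0$ is the radius $0<z<1$. Taking $\arg M(0)=0$, we have
$$\arg M=k\pi\ \text{ on }e_k,\qquad (k-1)\pi<\arg M<k\pi\ \text{ on }A_k.\tag{2.2}$$
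Moreover, $M\to\infty$ as $z\to1$ within $A_k$, and $M>1$ on $e_k$ for even $k$. On the side of $A_k$ opposite $z=1$ we have $0<M<1$.

A *tree* $T$ is a finite connected set of tiles in the upper half-disk that contains $A_1$. Let $j(T)$ be the number of its tiles outside the fan. Let $P_T$ be the interior of the union of the closures of its tiles. For $0<h<1$, define
$$\Omega(T,h)=P_T\cup A_0\cup(-1,h).$$
Its boundary consists of $e_{-1}$, the two banks of the slit $[h,1)$, and a chain $L_T$ of sides in the upper half-disk.

Let $U_0(T,h)$ and $U_1(T,h)$ be the harmonic measures at $0$ of $e_{-1}$ and of the slit. The following properties are standard consequences of the maximum principle; see [8, Sec. 4.3], where $z$ has the opposite sign. Both measures are continuous in $h$ and increase strictly when $T$ is enlarged. As $h$ increases, $U_0$ increases strictly and $U_1$ decreases strictly from 1 to 0. Hence they agree at a unique point $h_T$. Define
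$$\sigma(T)=U_0(T,h_T)=\max_h\min(U_0,U_1),\qquad \delta(T)=\sin\pi\sigma(T),$$
and
$$\Delta_j=\sup\{\delta(T):j(T)\le j\}.\tag{2.3}$$

We need one numerical value. The tree consisting of $A_1,A_2,A_3$ and the tile with $\zeta$-vertices $1/2,2/3,1$ has $\delta(T)=0.970288\ldots$ [5], [8, Sec. 2.2]. Thus $\Delta_1>0.97$.

Let $G_h:\mathbf H\to\Omega(T,h)$ be the conformal map sending $(0,1)$, $(1,\infty)$, and $(-\infty,0)$ to $e_{-1}$, the slit, and $L_T$, respectively. Put $\mu_h=G_h^{-1}(0)$. The intervals $(0,1)$ and $(1,\infty)$ have equal harmonic measure in $\mathbf H$ exactly at the points $e^{2i\theta}$, where the common value is $1/2-\theta/\pi$. Therefore $\mu_{h_T}=e^{2i\theta_T}$, where $\cos\theta_T=\delta(T)$.

*Lemma 2.4 (Rational Function of a Tree):* The function $F=M\circ G_h$ is a real rational function of degree $|T|+1$ with the following properties.

1. Its zeros lie in $(-\infty,0]$.
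2. Its 1-points are negative, except for simple ones at $\mu_h$ and $\bar\mu_h$.
3. It has a simple pole at $1$, a pole of order $|T|-j(T)$ at $\infty$, and $j(T)$ negative poles, counted with multiplicity.
4. It has exactly one critical point where $F\ne0,1,\infty$. This point is simple and lies in $(1,\infty)$.

*Proof:* We argue as in [8, Sec. 4.6], which treats $h=h_T$. The boundary values of $F$ are real, and $F$ tends to $0$, $1$, or $\infty$ at the preimage of each vertex. By reflection $F$ is rational. Each tile of $T\cup\{A_0\}$ contains one solution of $M=\pm i$, which gives the degree.

The multiplicity of $F$ at a boundary corner is the number of tiles meeting there. Only $A_0$ meets the corner $G_h(1)$, and the fan tiles of $T$ meet the corner $G_h(\infty)$. The corner $G_h(0)$ gives a zero, and all other boundary vertices have negative preimages. Away from the vertices, $F$ is locally injective except at the preimage of the slit tip, where it is two-to-one. $\square$

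*Theorem 2.5 (Construction):* For every tree $T$ and every $\delta\in(0,\delta(T))$, there is a stabilizing controller of order $2|T|$ with $2j(T)$ zeros.

*Proof:* We first construct a limiting controller for the given $\delta$. Choose $h$ with $U_1(T,h)=1/2-\theta/\pi<\sigma(T)$. Then $h>h_T$, so $U_0(T,h)>1/2-\theta/\pi$. The value of $U_1$ places $\mu_h$ on the ray from $1$ through $\mu$. The angle subtended by $[0,1]$ decreases along this ray, so $\mu_h=1+\tau(\mu-1)$ with $0<\tau<1$. Put
$$f(s)=F\bigl(1+\tau(s^2-1)\bigr).$$

By Lemma 2.4, $f$ has the form (2.1), where $p$ is monic of degree $d=2|T|+2$, $x$ is monic of degree $d-2$, and $\deg y=2j(T)$. All roots of $p,x,y$ are nonzero and imaginary, except for the roots $-\lambda,-\bar\lambda$ of $x$. The critical points where $f\ne0,1,\infty$ are $0$ and $\pm\sqrt c$, for some $c>1$, and they are simple. By the Riemann–Hurwitz formula, $f^{-1}\{0,1,\infty\}$ has $d+5$ points. Discarding $\pm1,\lambda,\bar\lambda,\infty$, we see that $pxy$ has $d$ distinct roots.

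Now let these roots vary in conjugate pairs with fixed multiplicities, and let the leading coefficient of $y$ vary. The identity $p=ax+by$ imposes $d$ real equations on these $d+1$ real parameters. Take a vector in the kernel of their Jacobian, let $\dot f$ be the corresponding variation of $f$, and put $V=-\dot f/f'$.

By (2.1), the value of $V$ at each moving root is the velocity of that root, and $V$ vanishes at $\pm1,\lambda,\bar\lambda$. Also $V=O(s)$ at infinity, and its only possible finite poles are simple ones at $0,\pm\sqrt c$. Hence
$$V(s)=\gamma\,\frac{a(s)b(s)}{s(s^2-c)},\qquad\gamma\in\mathbf R.$$
If $\gamma=0$, the kernel vector is zero. The kernel is therefore one-dimensional, and the Jacobian is surjective.

The implicit function theorem now gives a curve of solutions whose tangent has $\gamma=1$. For real $\omega\ne0$,
$$\operatorname{Re}V(i\omega)=-2\delta\,\frac{1+\omega^2}{c+\omega^2}<0.$$
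Along this curve, every imaginary root moves into the open left half-plane. $\square$

## III. OPTIMALITY ANALYSIS

Consider a stabilizing controller of order $n$ with $m<n$ zeros. In the closed right half-plane, $f$ has no zeros, a simple pole at $1$, simple 1-points at $\lambda$ and $\bar\lambda$, and no other finite poles or 1-points.

Near $\lambda$ there is a holomorphic function $\phi$ with $M\circ\phi=f$ and $\phi(\lambda)=0$. By the covering property it continues throughout $\mathbf Q\setminus\{\lambda\}$. It is single-valued, because a small loop about $\lambda$ generates the fundamental group. We call $\phi:\mathbf Q\to\mathbf D$ the *lift* of $f$. It extends analytically across every finite boundary point except $1$.

### A. The Boundary of the Lift

We say that the lift has *index* $\ell$ if
$$\phi\bigl((1,\infty)\bigr)\subset e_\ell,\qquad\phi\bigl((0,1)\bigr)\subset e_{\ell-1}.\tag{3.1}$$
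The next lemma follows [7, Prop. 4.2] and [8, Lemma 4.1]. We include a proof because our hypotheses differ.

*Lemma 3.2 (Index):* If $p(1)/y(1)>0$ and $\delta\ge\cos(\pi/10)$, the lift has index 0 or 2. If $\delta\ge0.97$, it has index 0 when $p(1)/y(1)>0$, and index 1 when $p(1)/y(1)<0$.

*Proof:* Suppose $p(1)/y(1)>0$, and put $\zeta=(\pi i)^{-1}\log\phi$. Let $\Gamma_+$ be the positive imaginary axis, and let $\Gamma_-$ be the geodesic of $\mathbf H$ joining $0$ to $-1$. We have $f>1$ on $(1,\infty)$ and $f<0$ on $(0,1)$. A branch of $\zeta$ near the simple pole $s=1$ therefore maps these intervals into $g\Gamma_+$ and $g\Gamma_-$, for some $g\in\Gamma(2)$. Write the bottom row of $g$ as $(r,q)$, with $r$ even and $q$ odd and positive.

A path in $\mathbf Q$ from $(1,\infty)$ to $(0,1)$ that passes on the far side of $\lambda$ differs from a path near $1$ by a positive loop about $\lambda$. Its image under $\zeta$ thus joins $g\Gamma_+$ to $g\Gamma_-+2$. The endpoints of $g^{-1}(g\Gamma_-+2)$ are
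$$\xi_1=\frac{2q^2}{1-2qr},\qquad \xi_2=\frac{2q^2-2qr-1}{1+2r(r-q)}.$$
The hyperbolic distance $\varrho$ between the two geodesics therefore satisfies
$$\cosh\varrho=\left|\frac{\xi_1+\xi_2}{\xi_1-\xi_2}\right|=\bigl|4q^2\bigl(1+2r(r-q)\bigr)-1\bigr|.$$
This equals 3 for $(r,q)=(0,1)$, which is index 0. It equals 19 for $(r,q)=(2,1)$, which is index 2. In all other cases it is at least 35.

In the coordinate $w=(s-1)/(s+1)$, the points $1,\lambda,\bar\lambda$ become $0,\pm i\rho$, where $\rho=\tan(\theta/2)$. The annulus
$$w=i\rho(\xi+\xi^{-1})/2,\qquad1<|\xi|<R,$$
avoids these points, and lies in $\mathbf D$ if $\rho(R+R^{-1})\le2$. The upper half of its core geodesic is a path of the kind just considered, of hyperbolic length $\pi^2/\log R$. The Schwarz–Pick lemma gives $\varrho\le\pi^2/\log R$.

For $\delta\ge\cos(\pi/10)$ we may take $R=12$, giving $\cosh\varrho<27$. For $\delta\ge0.97$ we may take $R=16$, giving $\cosh\varrho<18$.

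This argument uses $f$ only in the open right half-plane. If $p(1)/y(1)<0$, apply it to $f(1/s)$, whose lift is $\tilde\phi(s)=\overline{\phi(1/\bar s)}$. Index 0 for $\tilde\phi$ means index 1 for $\phi$. $\square$

As $\omega$ increases from $0$ to $\infty$, the point $\phi(i\omega)$ passes through a sequence of adjacent tiles. We call this sequence the *walk* of the controller.

*Lemma 3.3 (Crossing Count):* Suppose the lift has index $\ell$. Then $\phi(s)\to1$ as $s\to1$ or $s\to\infty$ in $\overline{\mathbf Q}$. The walk starts at $A_{\ell-1}$ or $A_\ell$, has at most $\lceil(n-m)/2\rceil+m$ steps, and ends at a tile $A_k$ with
$$k-1\le\ell+(n-m)/2\le k.$$
It visits at most $\lfloor m/2\rfloor$ tiles outside the fan. If $m\le1$, every step is from some $A_i$ to $A_{i+1}$.

*Proof:* Near $1$ and $\infty$ we have $|f|>1$. There $\phi$ cannot cross a side on which $0<M<1$, so by (3.1) it stays in the fan. Since $\arg f$ is bounded, (2.2) confines it to finitely many tiles, and hence $\phi\to1$.

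The start of the walk follows from $\phi(0)\in e_{\ell-1}$. The branch $\arg M(\phi)$ of $\arg f$ equals $\ell\pi$ on $(1,\infty)$, so it tends to $\ell\pi+(n-m)\pi/2$ along the imaginary axis. In particular, $f(i\omega)$ is not identically real.

A step can occur only where $f(i\omega)$ is real, that is, at a positive root of $\operatorname{Im}[p(i\omega)y(-i\omega)]$. This is a nonzero odd polynomial in $\omega$ of degree at most $n+m+2$. Its number of positive roots is at most
$$\left\lfloor\frac{n+m+1}2\right\rfloor=\left\lceil\frac{n-m}2\right\rceil+m.$$

The last tile is now given by (2.2). Moving along the fan from the first tile to the last takes at least $\lceil(n-m)/2\rceil$ steps, which leaves at most $m$ spare steps. Since the adjacency graph has no cycles, each tile visited outside the fan uses at least two spare steps. So does each backward step along the fan. $\square$

*Lemma 3.4 (At Most One Zero):* If $m\le1$ and $\delta\ge\cos(\pi/10)$, then $p(1)/y(1)>0$ and the lift has index 0.

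*Proof:* Normalize $p$ and $x$ to have positive coefficients, and suppose $y$ has negative coefficients. Then
$$p(1/2)>\tfrac34|y(1/2)|,\qquad |p(\lambda)|=2\sin\theta\,|y(\lambda)|\le4\sin\theta\,|y(1/2)|,$$
so $|p(\lambda)|<2p(1/2)$. Also, $p(\lambda)=b(\lambda)y(\lambda)$ lies in the open fourth quadrant. The branch of $\arg p$ that vanishes on the positive axis is positive in $\mathbf Q$, so $\arg p(\lambda)>3\pi/2$.

The function $p'/p$ is positive real, and therefore $|\arg(p'/p)(s)|\le\arg s$ in $\mathbf Q$. The segment from $1/2$ to $\lambda$ has inclination less than $\pi/5$, and $\arg s\le\pi/10$ on it. The derivative of $\log p$ along this segment thus has argument at most $3\pi/10$ in modulus. Hence
$$\log\frac{|p(\lambda)|}{p(1/2)}\ge\frac{3\pi}2\cot\frac{3\pi}{10}>3,$$
a contradiction.

By Lemma 3.2 the index is 0 or 2. If it were 2, then (3.1) and Lemma 3.3 would give $\operatorname{Im}\phi\ge0$ on the whole boundary of $\mathbf Q$. The minimum principle would give $\operatorname{Im}\phi(\lambda)>0$, whereas $\phi(\lambda)=0$. $\square$

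### B. The Least Number of Zeros

Let $S_T$ be the Jordan domain formed by $P_T$, its mirror image, and the diameter $(-1,1)$. If $A_2\in T$, then $S_T$ contains $e_{-1}$, $e_0$, and $e_1$.

We use the following form of a theorem of Hengartner and Schober [6]. Suppose $\eta$ maps a horizontal strip conformally onto a domain that meets each vertical line in an interval, and $\operatorname{Re}\eta\to\pm\infty$ at the right and left ends. Then $\operatorname{Re}\eta'>0$.

*Lemma 3.5 (Comparison):* Let $T$ be a tree containing $A_2$. Let $\phi:\mathbf Q\to S_T$ be holomorphic, with $\phi(\lambda)=0$ and $\phi(s)\to1$ as $s\to1$. Suppose $\phi$ extends analytically across $(0,1)$ and $(1,\infty)$ and satisfies (3.1) with $\ell=0$. Then $\delta\le\delta(T)$.

*Proof:* Let $\Psi$ map $S_T$ conformally onto the strip $|\operatorname{Im}W|<1$, sending $-1,0,1$ to $-\infty,0,+\infty$. By symmetry, $\Psi$ is real on the diameter and maps $P_T$ onto the upper half of the strip.

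We first show that $\operatorname{Re}\Psi$ is injective on $e_{-1}$. In the coordinate $\zeta$, the domain $P_T$ is an ideal polygon, so it is hyperbolically convex. In the coordinate $\eta=\log((1-\zeta)/\zeta)$, vertical segments are geodesics and $e_1$ is a horizontal line. The theorem just quoted gives $\operatorname{Re}(d\eta/d\Psi)>0$ on $P_T$, and hence $\operatorname{Re}(d\Psi/d\eta)>0$. Thus $\operatorname{Re}\Psi$ is injective on $e_1$, and by symmetry on $e_{-1}$.

Suppose that $\theta<\theta_T$. Choose $t\in(0,1)$ so that $\chi(s)=(s+t)/(1+ts)$ sends $e^{i\theta_T}$ to $\lambda$. The map $\chi$ takes each of $\mathbf Q$, $(0,1)$, and $(1,\infty)$ into itself. Define
$$W_0(s)=\Psi(G_{h_T}(s^2)),\qquad W_1(s)=\Psi(\phi(\chi(s))),\qquad v=\operatorname{Im}(W_0-W_1).$$
Transfer these functions to $\mathbf D$ by a conformal map sending $e^{i\theta_T}$ to $0$. Then $W_0$ and $W_1$ vanish at the center, and $v$ is bounded and harmonic.

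We claim that the radial lower limit of $v$ is nonnegative at every boundary point outside the open arc corresponding to $0<s<1$.

- On the imaginary axis $\operatorname{Im}W_0=1$, so $v\ge0$. On $(1,\infty)$ we have $v=0$. These two facts also cover $s=\infty$.
- As $s\uparrow1$, the arguments of $\Psi$ in $W_0$ and $W_1$ both tend to $1$ along $e_{-1}$. In the coordinate $1/\zeta$, this end of $S_T$ is a half-strip and $e_{-1}$ is parallel to its edges. Hence $\operatorname{Im}\Psi$ has a limit along $e_{-1}$, and $v\to0$.
- At $s=0$, the function $\operatorname{Im}W_1$ is continuous, with a value $-\beta<0$. The lower limits of $v$ along the two adjacent arcs are at least $\beta+1$ and $\beta-1$. Its radial lower limit is at least their mean $\beta$.

The last item also shows that $v\not\equiv0$. As in [7, Lemma 4.1], put
$$H(w)=\operatorname{Im}\int_0^w\frac{W_0(\xi)-W_1(\xi)}{\xi}\,d\xi.$$
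In polar coordinates $(r,\vartheta)$ we have $rH_r=v$ and $H_\vartheta=\operatorname{Re}(W_0-W_1)$. Since $v$ is bounded, the nonconstant harmonic function $H$ extends continuously to the closed disk.

Let $w_0$ be a boundary point where $H$ is least. Harnack's inequality gives $H(rw_0)-H(w_0)\ge\kappa(1-r)$ for some $\kappa>0$. Thus the radial lower limit of $v$ at $w_0$ is negative, and $w_0$ corresponds to a point of $(0,1)$.

Near that point $W_0$ and $W_1$ are continuous up to the boundary, so minimality gives $H_\vartheta(w_0)=0$. The values $W_0(w_0)$ and $W_1(w_0)$ therefore have equal real parts. Both lie on $\Psi(e_{-1})$, so they coincide. Hence $v(w_0)=0$, a contradiction. $\square$

We can now solve Problem 1.1.

*Theorem 3.6 (Least Number of Zeros):* Let $0<\delta<1$ and $j\ge0$. The following are equivalent.

1. There is a stabilizing controller with at most $2j$ zeros.
2. There is a stabilizing controller with at most $2j+1$ zeros.
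3. $\delta<\Delta_j$.

In particular, $m(\delta)=2\min\{j:\delta<\Delta_j\}$ for all $\delta<\delta^*$.

*Proof:* Theorem 2.5 shows that 3) implies 1), and clearly 1) implies 2). Assume 2). Since this condition is open in $\delta$, it suffices to prove $\delta\le\Delta_j$. Raise the order, if necessary, so that $n>m$.

For the tree $\{A_1,A_2\}$, the function $F(u)$ is a positive multiple of $u^3/(u-1)$. The condition $\arg F(e^{2i\theta_T})=0$ reads $6\theta_T=\pi/2+\theta_T$, so $\delta(T)=\cos(\pi/10)$. We may therefore assume $\delta\ge\cos(\pi/10)$ if $j=0$. Since $\Delta_1>0.97$, we may assume $\delta\ge0.97$ if $j\ge1$. By Lemmas 3.2 and 3.4, the lift has index 0 or 1.

Fold the walk into the upper half-disk by replacing each lower tile with its mirror image. Let $T$ consist of the resulting tiles together with $A_1$ and $A_2$. The folded walk is connected and starts at $A_1$ or $A_2$, so $T$ is a tree. Folding preserves the fan, so Lemma 3.3 gives $j(T)\le j$.

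The lift maps the whole boundary of $\mathbf Q$, including $1$ and $\infty$, into $\overline{S_T}$. Since $\phi$ is an open map, the boundary of $\phi(\mathbf Q)$ lies in $\overline{S_T}$. The exterior of $S_T$ is connected and unbounded, so it misses the bounded open set $\phi(\mathbf Q)$. Hence $\phi(\mathbf Q)\subset S_T$.

Apply Lemma 3.5 to $\phi$ if the index is 0, and to $\overline{\phi(1/\bar s)}$ if it is 1. This gives $\delta\le\delta(T)\le\Delta_j$. $\square$

For the next result we use two theorems of Wang and Dong [8, Thms. 2.1 and 13.1]:
$$\delta^*_{2\nu}=\max_{|T|=\nu}\delta(T),\qquad\delta^*-\delta_n^*=\frac Cn+O(n^{-4/3}),$$
where $C>0$ is a constant.

*Corollary 3.7 (Zeros Versus Order):* With the same constant $C$,
$$\delta^*-\Delta_j=\frac{C}{2j}+O(j^{-4/3}).$$
Hence $m(\delta)$ and the least stabilizing order are both asymptotic to $C/(\delta^*-\delta)$ as $\delta\uparrow\delta^*$.

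*Proof:* A tree with $j+1$ tiles has $j(T)\le j$, so $\Delta_j\ge\delta^*_{2j+2}$.

Conversely, let $j(T)\le j$. Form $T'$ by deleting the tiles that $e_k$ separates from $A_1$. Then $|T'|\le j+k$. If $T'\ne T$, the maximum principle bounds $\sigma(T)-\sigma(T')$ by the harmonic measure of $e_k$ at $0$ in $\Omega(T',h_T)$.

Since $U_1(T,h_T)\ge\sigma(\{A_1\})>0$, we have $h_T\le h_0$ for an absolute constant $h_0<1$. Thus $\Omega(T',h_T)\subset\mathbf D\setminus[h_0,1)$. The side $e_k$ lies within $O(1/k)$ of a right-angled corner of this fixed domain, so its harmonic measure is $O(k^{-2})$. Therefore
$$\Delta_j\le\delta^*_{2j+2k}+O(k^{-2}).$$
Take $k=\lceil j^{2/3}\rceil$. $\square$

### C. Controllers Without Zeros

The trees with $j(T)=0$ are $T_\nu=\{A_1,\dots,A_\nu\}$. The numbers $\delta(T_\nu)$ increase strictly to $\Delta_0$.

*Theorem 3.8 (Fixed Order):* Let $\nu\ge2$ and $0<\delta<1$. Each of the following exists if and only if $\delta<\delta(T_\nu)$:

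1. a stabilizing controller of order $2\nu$ with no zeros;
2. a stabilizing controller of order $2\nu$ with at most one zero;
3. a stabilizing controller of order $2\nu+1$ with no zeros.

*Proof:* Existence follows from Theorem 2.5 and from raising the order. For necessity we may assume $\delta\ge\cos(\pi/10)$, so the lift has index 0. In cases 1) and 2), Lemma 3.3 confines the walk to $A_{-1},\dots,A_\nu$. The tree in the proof of Theorem 3.6 is then $T_\nu$. Thus $\delta\le\delta(T_\nu)$, and openness makes the inequality strict.

In case 3) we lower the order by one. Normalize $y=1$, so that $p$ has positive coefficients by Lemma 3.4. Write $p(s)=p_e(s^2)+sp_o(s^2)$. By the Hermite–Biehler theorem, the roots of $p_o$ are $-\omega_k^2$, where $0<\omega_1<\dots<\omega_{\nu+1}$, and $(-1)^kp(i\omega_k)>0$. By Lemma 3.3 the walk is exactly $A_0,\dots,A_{\nu+1}$. Hence $\phi(i\omega_k)\in e_{k-1}$ for $k\ge2$. For odd $k\ge3$ this gives $f(i\omega_k)>1$, that is,
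$$p(i\omega_k)<-(1+\omega_k^2).\tag{3.9}$$

Next, $|p(i\omega)|\le|p(\lambda)|$ for $0\le\omega\le1$. The corresponding inequality is clear for each stable linear factor. For a stable quadratic factor it follows from $\cos2\theta\ge0$, since
$$|\lambda^2+\beta\lambda+\gamma|^2\ge1+\beta^2+\gamma^2\ge(\gamma-\omega^2)^2+\beta^2\omega^2.$$
As $|p(\lambda)|=2\sin\theta<1$, inequality (3.9) forces $\omega_3>1$. Hence $t=\omega_{\nu+1}^2>1$.

Define
$$q(u)=\frac{p_o(u)}{u+t},\qquad c_1=\frac{t+1+2\cos2\theta}{2\delta},\qquad c_0=\frac{t-1}{2\delta}.$$
Then $c_0,c_1>0$ and $c_1\mu+c_0=\lambda(\mu+t)$. For $0<\epsilon<c_0$, put
$$\tilde p(s)=p_e(s^2)+\bigl(c_1s^2+c_0-\epsilon a(s)\bigr)q(s^2).$$
This polynomial has degree $2\nu+2$, positive leading and constant coefficients, and odd part $2\delta\epsilon s\,q(s^2)$. It agrees with $p$ at $i\omega_1,\dots,i\omega_\nu$, so it is stable by the Hermite–Biehler theorem. Also $\tilde p(\lambda)=p(\lambda)=b(\lambda)$. Hence $\tilde p-b=a\tilde x$ for a real polynomial $\tilde x$ of degree $2\nu$.

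Consider $\tilde p-\tau b$ for $0\le\tau\le1$. Its degree and odd part do not depend on $\tau$. It can therefore have imaginary roots only at $0$ and $\pm i\omega_1,\dots,\pm i\omega_\nu$, and any such root is simple. Positivity of $\tilde p$ excludes $0$ and the even $k$, while (3.9) excludes the odd $k\ge3$. The pair $\pm i\omega_1$ occurs for at most one $\tau$.

Thus at most two roots leave the open left half-plane. At $\tau=1$ these are $\lambda$ and $\bar\lambda$, so $\tilde x$ is stable and case 1) applies. $\square$

For example, the threshold for scalar $y$ at orders four and five is $\cos(\pi/10)$. At orders six and seven it is $\sqrt{11/12}=0.95742\ldots$, because the multiplicities prescribed by $T_3$ force the identity
$$u^3\left(u+\tfrac{13}3\right)-9(u-1)=(u+3)^2\left(u^2-\tfrac53u+1\right).$$
It remains to find the limit.

*Theorem 3.10 (The Threshold Without Zeros):* The number $\Delta_0$ is the unique root of (1.3) in $(0,1)$. Moreover, with $n=2\nu$,
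$$\delta(T_\nu)=\Delta_0-\frac{C_0}{n^2}+O(n^{-4}),\qquad C_0=\frac{\Delta_0(1-\Delta_0^2)K(\Delta_0)^3}{6\bigl(K(\Delta_0)-E(\Delta_0)\bigr)}.$$

*Proof:* Take $T=T_\nu$ with $\nu\ge2$, $h=h_T$, and $\delta=\delta(T)$. Since $\delta\le\delta^*<1$, the angle $\theta$ stays in a compact subset of $(0,\pi/10]$. All estimates below are uniform on this set.

Counting tiles at each vertex shows that $F$ has a triple zero at $0$. Its negative zeros and 1-points are all double, except for a simple one at the preimage of the vertex $\zeta=1/\nu$. Call this point $-1/\epsilon$, and let $c>1$ be the critical point in Lemma 2.4. Comparing zeros, poles, and behavior at infinity gives
$$\frac{F'(u)^2}{F(u)(F(u)-1)}=\frac{\nu^2u(u-c)^2}{(u-1)^2(u-\mu)(u-\bar\mu)(u+1/\epsilon)}.$$
Since the pole of $F$ at $1$ is simple, $\nu(c-1)=2\sin\theta\sqrt{1+1/\epsilon}$.

Take the square root that is positive on $(0,1)$, and integrate it along the preimage under $G_h$ of the radius $(-1,0)$. This path runs from $0$ to $\mu$, and on it $F$ increases from 0 to 1. The integral is therefore $\pm i\pi$. The sign is positive, because the path leaves $0$ at angle $\pi/3$ and the integral begins as a positive multiple of $u^{3/2}$.

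Now put $u=s^2$, $\alpha=\nu\sqrt\epsilon$, and
$$R(s)=\sqrt{s^4-2s^2\cos2\theta+1},\qquad R(0)=1.$$
Straightening the path gives
$$i\pi=2\int_0^\lambda\left(\alpha+\frac{2\sin\theta\sqrt{1+\epsilon}}{1-s^2}\right)\frac{s^2\,ds}{R(s)\sqrt{1+\epsilon s^2}}.\tag{3.11}$$

On this segment $|1+\epsilon s^2|\ge(1+\epsilon)|s|^2/2$, so the second summand contributes a bounded amount. With $s=r\lambda$ we have $R^2=(1-r^2)(1-r^2\mu^2)$. The argument of the integrand multiplying $\alpha$ therefore varies by less than $\pi/2$, and its integral has modulus at least a constant times $(1+\epsilon)^{-1/2}$. It follows that $\nu\sqrt{\epsilon/(1+\epsilon)}$ is bounded. Thus $\epsilon=O(\nu^{-2})$ and $\alpha=O(1)$.

Let $I_k=\int_0^\lambda s^k\,ds/R$. The substitution $w=2s\sin\theta/(1-s^2)$ gives
$$2\sin\theta\int_0^\lambda\frac{1+s^2}{1-s^2}\,\frac{ds}R=\int_0^i\frac{dw}{\sqrt{1+w^2}}=\frac{i\pi}2,$$
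where the path for $w$ lies in the right half-plane. Integrating $(sR)'$ gives $3I_4=4I_2\cos2\theta-I_0$. Expanding (3.11) in $\epsilon$ and using these two identities, we obtain
$$\frac{i\pi}2=\tilde\alpha I_2-\left(2\sin\theta-\frac{\epsilon\alpha}3\right)I_0+O(\epsilon^2),\tag{3.12}$$
where $\tilde\alpha=2\alpha+O(\epsilon)$ is real.

Let $K,E$ have modulus $\delta$, and let $K',E'$ have modulus $\sin\theta$. We evaluate $I_0$ and $I_2$ along $[0,1]$ and then along the unit circle.

- On $[0,1]$, put $s=\tan(t/2)$, so that $R=(1+s^2)\sqrt{1-\delta^2\sin^2t}$. The contributions are $K/2$ and $K/2-E+\sin\theta$.
- On the circle, put $s=e^{it}$, so that $R=2s\sqrt{\sin^2\theta-\sin^2t}$. The contributions are $iK'/2$ and $i(E'-K'/2)-\sin\theta$.

Hence
$$I_0=\tfrac12(K+iK'),\qquad I_2=\left(\tfrac12K-E\right)+i\left(E'-\tfrac12K'\right).$$
Legendre's relation $KE'+K'E-KK'=\pi/2$ says that $\operatorname{Im}(I_2\bar I_0)=\pi/4$. Multiply (3.12) by $\bar I_0$ and by $\bar I_2$ in turn, and take imaginary parts. This gives
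$$\alpha=\tfrac12K+O(\epsilon),\qquad K-2E-2\sin\theta=-\frac{\epsilon\alpha}3+O(\epsilon^2).$$

Put $\Phi(\delta)=K-2E-2\sqrt{1-\delta^2}$. Since $\epsilon=4\alpha^2/n^2$, we have shown that
$$\Phi\bigl(\delta(T_\nu)\bigr)=-\frac{K^3}{6n^2}+O(n^{-4}).$$
Letting $\nu\to\infty$ gives $\Phi(\Delta_0)=0$. Each of the three terms of $\Phi$ is strictly increasing, so the root is unique. At the root, the standard formulas for $dK/d\delta$ and $dE/d\delta$ give $\Phi'=(K-E)/(\delta(1-\delta^2))$. The expansion follows. $\square$

Numerically, $\Delta_0\approx0.961797$ and $C_0\approx0.1473$. Solving the multiplicity conditions for $T_4$ numerically gives $\delta(T_4)\approx0.95941$. As a check on the expansion, the values of $n^2(\Delta_0-\delta(T_{n/2}))$ for $n=4,6,8$ are approximately $0.172$, $0.157$, and $0.153$. The value of $\delta(T_4)$ also shows that the eighth-order controller for $\delta=0.96$ reported in [4] could not have had fewer than its two zeros.

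## IV. CONCLUDING REMARKS

For the chocolate plant, poles are a poor substitute for zeros. No number of poles, even with one zero, reaches $\delta=0.962$, while two zeros and eight poles reach $0.97$. Near $\delta^*$, unlimited poles save only a vanishing fraction of the zeros.

Zeros help only in pairs for a simple reason. Each zero allows the Nyquist curve one spare crossing of the real axis, and each tile outside the fan must be both entered and left.

For $j\ge1$ we have characterized $\Delta_j$ by the supremum (2.3). We have not identified the best placement of the $j$ tiles, and we do not know whether any of these thresholds has a closed form like (1.3).
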